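\documentclass[a4paper]{amsart}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Flat rank histograms across lead times]{Flat rank histograms across lead times characterise reliable diffusion ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A flat rank histogram is necessary for the reliability of an ensemble forecasting system. It is known not to be sufficient, as errors made in different forecast situations may cancel. In this paper, it is shown that for ensembles generated by a diffusion model from the current state, such cancellation cannot persist across lead times. The true dynamics may be a diffusion on the same state space, or it may have unresolved variables if both truth and model are reversible. Flat, unstratified histograms of linear observables at all lead times then imply that the model is perfect, so that the forecasts are reliable conditionally on the entire past. For elliptic systems on compact manifolds, an imperfect model can produce flat histograms only at isolated lead times. If the climate is correct, one pooled histogram of a four member ensemble suffices. The analysis rests on a law for short lead times. Once climate and noise are correct, any remaining error bends the histogram into a universal shape, with an amplitude proportional to the mean square error of the drift. The shape is a U if the resolved dynamics is wrong, and a dome if memory is missing from a reversible system.
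\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Ensemble forecasts are usually produced by running a dynamical model several times, and the same runs serve all lead times. The forecasts are called {\em reliable} if, given the information available when they are issued, the verification behaves like one more ensemble member. The standard diagnostic is the rank histogram \citep{anderson96,talagrand97}, which is flat for a reliable system. \citet{broecker18} turned this diagnostic into a test that is valid under serial dependence. His null hypothesis is a strong one, namely reliability conditional on all past verifications and ensembles. The histogram, in contrast, is an unconditional average. This raises the question of how much of the hypothesis a rank histogram can confirm.

The accepted answer is that it confirms rather little. \citet{hamill01} showed that biases and dispersion errors occurring on different occasions can cancel, and \citet{gneiting07} gave unreliable forecasts with exactly flat histograms. Requiring a correct climatology as well does not close the gap; see \citet{gneiting23} for the hierarchy of these notions. \citet{dirkson25} recently argued that false diagnoses are plausible in operational systems. The known remedies bring in conditional information. One can stratify the histogram \citep{broecker20}, examine the joint law of successive probability integral transforms \citep{diebold98,hong05}, or examine the revisions of forecasts for a fixed event \citep{wilkinson26}. The closest positive result that we know of concerns second moments. For a scalar variable at a fixed lead time, agreement of spread and error, together with the correct climatological mean and variance, gives exchangeability up to second order \citep{johnson09,dirkson25}.

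The counterexamples just mentioned concern one lead time, and they choose the forecast distributions freely. A dynamical model has much less freedom, since a single generator determines its forecasts for all lead times. In the present paper, we will show that this changes the answer. For a broad class of nonlinear diffusion models, flatness of the ordinary, unstratified histograms at all lead times is {\em equivalent} to the null hypothesis of \citet{broecker18}. Under an ellipticity condition, an imperfect model is exposed at every lead time outside a discrete set. To our knowledge, these are the first results which derive conditional reliability of a nonlinear model from unstratified rank histograms.

The idea is as follows. Very long lead times check the climate of the model, and very short ones check its noise. This leaves the drift largely undetermined. We will find, though, that the remaining drift error enters the histogram at first order in the lead time, and that it does so through its mean square, which leaves no room for cancellation. That a drift error adds a quadratic term to the short range forecast error is familiar \citep[see e.g.][]{nicolis03}. In a stochastic system there is a competing term of the same order and of either sign, and the point is that the climate determines this term.

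The setting is idealised in that the resolved variables are known at forecast time and the model is a nondegenerate diffusion. Examples will show that neither the existence of a model climate nor the restriction on unresolved variables can be dropped.

\section{The rank histogram revisited}
\label{sec:revisited}

In this section, we fix the notation and determine what the histogram reveals at the two ends of the forecast range. A function will be called {\em tame} if it is smooth and if it and each of its derivatives grow at most polynomially. The letter $C$ denotes constants that may change from line to line.

The state space $M \subset \R^D$ is either $\R^D$ itself, or a compact connected smooth submanifold without boundary and of dimension at least two. We write $d$ for its dimension and $\Pi(x)$ for the orthogonal projection onto its tangent space $T_xM$. The {\em model} is the It\^o equation
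\begin{equation}\label{equ:model}
\dd X = \tilde b(X)\,\dd t + \Pi(X)\,\dd W
\end{equation}
on $M$. Its generator $\tilde\cL$ is half the Laplacian of $M$ plus a smooth tangent vector field. We assume that $\tilde b$ is tame and that $x \cdot \tilde b(x) \leq C(1 + |x|^2)$.

For $M = \R^D$, this describes models with nondegenerate additive noise, after a linear change of coordinates. Examples are the Lorenz systems and Galerkin truncations of the Navier--Stokes equation, with noise in every variable. On a compact manifold, {\em every} elliptic diffusion with smooth coefficients can be written in the form~\eqref{equ:model}. Indeed, the inverse of its diffusion matrix is a Riemannian metric, and every compact Riemannian manifold embeds isometrically into some $\R^D$ \citep{nash56}. State dependent noise is therefore covered, provided that the variables to be verified are the coordinates of such an embedding.

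We denote the transition probabilities of the model by $Q_t(x, \cdot)$; they have positive densities. We assume that the model has an invariant probability distribution $\tilde\nu$, which is automatic for compact $M$. This distribution has a smooth positive density $\rho$, and by Doob's theorem $Q_t(x, \cdot) \to \tilde\nu$ in total variation for every $x$ \citep[see][]{kulik15}.

The {\em truth} is a stationary solution $\xi$ of an It\^o equation in some $\R^n$, of which a function $Y$ with values in $M$ is resolved:
\begin{equation}\label{equ:truth}
\dd \xi = b(\xi)\,\dd t + \sigma(\xi)\,\dd B, \qquad Y(t) = \phi(\xi(t)).
\end{equation}
The functions $b, \sigma, \phi$ are tame, and $\xi(0)$ has moments of all orders. The noise in Equation~\eqref{equ:truth} may be degenerate. We write $\cL$ for the generator of $\xi$, put $\Gamma(f, g) = (\sigma^T \nabla f) \cdot (\sigma^T \nabla g)$, and let $\nu$ be the distribution of $Y(0)$. It\^o's formula gives
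\[
\dd Y = \bigl(\tilde b(Y) + v\bigr)\,\dd t + \Sigma\,\dd B,
\qquad v = \cL\phi - \tilde b \circ \phi, \qquad \Sigma = (D\phi)\, \sigma .
\]
We call $v$ the {\em drift error} and set $a = \Sigma\Sigma^T$. These are tame functions of $\xi$. Inside expectations, such functions are evaluated at time zero unless stated otherwise.

We say that the {\em climate is correct} if $\nu = \tilde\nu$, and that the {\em noise is correct} if $a = \Pi(Y)$ almost surely. The model is {\em perfect} if the noise is correct and $v = 0$ almost surely. Note that
\begin{equation}\label{equ:normal}
|(I - \Pi(Y))\, v| \leq C\, \|a - \Pi(Y)\| ,
\end{equation}
so $v$ is tangent to $M$ if the noise is correct. For compact $M$, this follows by applying It\^o's formula, along both $Y$ and $X$, to the map which sends a point to its displacement from the nearest point of $M$. This map vanishes on $M$ and has derivative $I - \Pi$ there.

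The ensemble issued at time zero consists of $K-1$ solutions $X_1, \ldots, X_{K-1}$ of Equation~\eqref{equ:model}, all started at $Y(0)$. Their driving noises are independent of each other and of the truth. Ensembles issued at other times are formed in the same way, with fresh noise. Let $\cF_s$ comprise the history of the full truth $\xi$ up to time $s$, along with all ensembles issued before $s$. The forecasts are {\em reliable} at lead time $t$ if
\begin{equation}\label{equ:reliable}
\P(Y(s + t) \in A \,|\, \cF_s) = Q_t(Y(s), A)
\end{equation}
for all $s$ and all measurable $A$. This is the hypothesis of \citet{broecker18}, with an information set that even includes the unresolved variables.

Each $\theta \in \R^D$ defines a scalar verification $\theta \cdot Y(t)$. Its rank histogram is
\[
p_k(t, \theta) = \P\bigl(\theta \cdot X_j(t) \leq \theta \cdot Y(t) \text{ for exactly $k-1$ indices $j$}\bigr),
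\qquad k = 1, \ldots, K .
\]
For almost every $\theta$, the level sets of $x \mapsto \theta \cdot x$ have zero volume in $M$, by Fubini's theorem. We consider only such $\theta$, so that ties do not occur. A lead time $t$ is called {\em flat} if $p_k(t, \theta) = 1/K$ for all $K$, all $k$ and almost all $\theta$. We will also use the {\em pooled} histogram $p_k(t)$, which is the average of $p_k(t, \theta)$ over a standard normal vector $\theta$. It is obtained by ranking each forecast along a random direction.

With $\Phi$ the distribution function of a standard normal variable $Z$, we put
\[
h_k(z) = \binom{K-1}{k-1} \Phi(z)^{k-1} (1 - \Phi(z))^{K-k} .
\]
Further, let $\lambda = |\Sigma^T\theta| / |\Pi(Y)\theta|$, where $\theta$ is standard normal and independent of the truth. This is the ratio of true to modelled noise amplitude in the direction~$\theta$.

\begin{lemma}\label{lem:ends}
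(a) If there are arbitrarily large flat lead times, the climate is correct.

(b) For $K \geq 5$, the limits $p_k(0+)$ exist, and
\begin{equation}\label{equ:noise}
\E \min\{1, (\lambda - 1)^2\} \leq C \max_k |p_k(0+) - 1/K| ,
\end{equation}
where $C$ depends only on $K$. In particular, the noise is correct if the limiting histogram is flat.
\end{lemma}

\begin{proof}
(a) Let $F_t$ and $F$ be the distribution functions of $\theta \cdot x$ under $Q_t(Y(0), \cdot)$ and under $\tilde\nu$. Then $p_K(t, \theta) = \E F_t(\theta \cdot Y(t))^{K-1}$, and $\sup|F_t - F| \to 0$ as $t \to \infty$. By stationarity, $\E F(\theta \cdot Y(0))^{K-1} = 1/K$ for all $K$, so $F(\theta \cdot Y(0))$ is uniformly distributed. As $F$ is continuous, it is the distribution function of $\theta \cdot Y(0)$. This holds for almost all $\theta$, whence $\nu$ and $\tilde\nu$ have the same characteristic function.

(b) As $t \to 0$, the vectors $(Y(t) - Y(0))/\sqrt t$ and $(X_j(t) - Y(0))/\sqrt t$ converge in law, jointly with $\xi(0)$. The limits are conditionally independent and centred normal, with covariances $a$ and $\Pi(Y(0))$. There are no ties in the limit, and hence $p_k(0+) = \E h_k(\lambda Z)$, with $Z$ independent of $\lambda$.

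Put $\psi = 2\Phi - 1$ and $q_j(s) = \E\,\psi(sZ)^j$ for $s \geq 0$. For $s > 0$, differentiation shows that $q_2'(s) > 0$. It also shows that $\kappa(s) = q_4'(s)/q_2'(s)$ is the mean of $2\psi(z)^2$ under the probability density proportional to
\[
z\, \psi(z)\psi'(z)\, e^{-z^2/(2s^2)}, \qquad z > 0 .
\]
Therefore $s^3\kappa'(s)$ is the covariance of the increasing functions $2\psi(z)^2$ and $z^2$ under this density, and is positive. The function
\[
g(s) = q_4(s) - q_4(1) - \kappa(1)\bigl(q_2(s) - q_2(1)\bigr)
\]
has derivative $(\kappa(s) - \kappa(1))q_2'(s)$. It thus decreases on $[0, 1]$, increases on $[1, \infty)$, and has $g(1) = 0$ and $g''(1) > 0$. Consequently $\min\{1, (s-1)^2\} \leq C g(s)$.

The $h_k$ span all polynomials in $\Phi$ of degree at most $K - 1$, which is at least four, and $\E h_k(Z) = 1/K$. Hence $\E g(\lambda)$ is a fixed linear combination of the numbers $p_k(0+) - 1/K$, which proves~\eqref{equ:noise}. Finally, $\lambda = 1$ almost surely means that the quadratic forms of $a$ and $\Pi(Y)$ agree.
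\end{proof}

Lemma~\ref{lem:ends} is far from identifying the model. Any vector field $u$ with $\dv(\rho u) = 0$ can be added to the drift without changing either the climate or the noise. For $d \geq 2$ there is an infinite dimensional space of such fields, and they describe the entire circulation of probability in state space. In addition, $Y$ need not be a Markov process at all.

\section{Flatness across lead times}
\label{sec:main}

We will consider two kinds of system. A system is {\em closed} if there are no unresolved variables, that is, if $\xi = Y$. It is {\em reversible} if both $\xi$ and the stationary model are reversible in time; in this case, any number of variables may be unresolved.

For part of the result, we need the system to be {\em elliptic}, by which we mean one of the following. Either $M$ is compact and $\xi$ lives on a compact connected submanifold without boundary on which $\cL$ is elliptic. Or $M = \R^D$, the functions $b, \sigma, \tilde b$ and their first derivatives are bounded, and $\sigma\sigma^T$ is uniformly positive definite.

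\begin{theorem}\label{thm:main}
For a system that is closed or reversible, the following are equivalent.
\begin{enumerate}
\item[(i)] The model is perfect.
\item[(ii)] The forecasts are reliable at every lead time.
\item[(iii)] Every lead time is flat.
\item[(iv)] There are arbitrarily small and arbitrarily large flat lead times.
\item[(v)] The climate is correct, and for some $K \geq 5$ the pooled histogram is flat at arbitrarily small lead times.
\end{enumerate}
Suppose in addition that the system is elliptic and the model is not perfect. Then each compact subinterval of $(0, \infty)$ contains only finitely many flat lead times. If the climate is correct, the same holds, for each $K \geq 5$, for the lead times at which the pooled histogram is flat.
\end{theorem}

For an elliptic system, then, flat histograms on any interval of lead times, however short, imply reliability at all lead times. The missing part of the argument is the behaviour of the histogram just after time zero. Let $m_k$ be the second moment of the $k$'th smallest of $K$ independent standard normal variables.

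\begin{theorem}\label{thm:law}
Suppose that the noise is correct. Then, as $t \to 0$,
\begin{equation}\label{equ:law}
K p_k(t) = 1 + \frac{S\, t}{2d}\,(m_k - 1) + O(t^{7/6}),
\qquad S = \E\Bigl[\,|v|^2 + \sum_{i=1}^D \Gamma(\phi_i, v_i)\Bigr].
\end{equation}
If the climate is correct as well, then
\begin{equation}\label{equ:sign}
S = \E|v|^2 \ \text{ for a closed system}, \qquad S = -\E|v|^2 \ \text{ for a reversible system}.
\end{equation}
\end{theorem}

The profile $m_k - 1$ depends on neither the model nor the truth. For $K \geq 3$ it is positive at the extreme ranks. Indeed, $(m_K - 1)/K$ is the covariance of $Z^2$ and $\frac12(\Phi(Z)^{K-1} + \Phi(-Z)^{K-1})$, which are both strictly increasing in $|Z|$.

In a closed system with correct noise, $\frac12\E|v|^2$ is the relative entropy rate of the truth with respect to the model. Given the correct climate, the histogram therefore develops a U--shape at a speed equal to the relative entropy rate per degree of freedom. In a reversible system, the error is due to the memory carried by the unresolved variables, and the histogram becomes dome shaped.

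The expansion~\eqref{equ:law} is proved in Appendix~\ref{apx:expansion}. Here we derive Equation~\eqref{equ:sign}.

\begin{proof}[Proof of Equation~\eqref{equ:sign}]
Consider a closed system first. Since $\nu = \tilde\nu$ has full support, $a = \Pi$ on all of $M$ and $v$ is a tangent vector field. Thus $\sum_i \Gamma(\phi_i, v_i) = \tr(\Pi\, Dv) = \dv v$, the divergence on $M$, and we have to show that its mean vanishes. Both generators leave $\nu$ invariant and $\cL - \tilde\cL = v \cdot \nabla$, so $\dv(\rho v) = 0$. For $\chi_r(s) = r\tanh(s/r)$, it follows that
\[
\dv\bigl(\chi_r(\log\rho)\, \rho v\bigr) = \chi_r'(\log\rho)\, v \cdot \nabla\rho = -\chi_r'(\log\rho)\, \rho \dv v .
\]
The vector field on the left and its divergence are both integrable, so the divergence integrates to zero. Letting $r \to \infty$ gives $\int \dv v \,\dd\nu = 0$, by dominated convergence.

Now consider a reversible system. For tame $f$ and $g$, stationarity gives $\E\cL(fg) = 0$ and reversibility gives $\E[f\cL g] = \E[g \cL f]$. Hence
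\begin{equation}\label{equ:parts}
\E\,\Gamma(f, g) = -2\,\E[g\, \cL f] .
\end{equation}
Since $\cL\phi = \tilde b(Y) + v$, we obtain
\[
S = \E|v|^2 - 2\,\E[v \cdot \cL\phi] = -\E|v|^2 - 2\,\E[v \cdot \tilde b(Y)] .
\]
To evaluate the last term, we apply Equation~\eqref{equ:parts} to the truth and then to the model. As noise and climate are correct,
\[
\E[\tilde b(Y) \cdot \cL\phi]
= -\frac12 \sum_i \E\,\Gamma(\phi_i, \tilde b_i \circ \phi)
= -\frac12 \int \tr(\Pi\, D\tilde b)\,\dd\tilde\nu
= \int |\tilde b|^2\,\dd\tilde\nu .
\]
The right hand side equals $\E|\tilde b(Y)|^2$, so $\E[v \cdot \tilde b(Y)] = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the model is perfect, $Y$ solves the martingale problem of Equation~\eqref{equ:model} with respect to $\{\cF_s\}$. This problem is well posed, which gives Equation~\eqref{equ:reliable}. Reliability makes the verification and the members exchangeable, so (ii) implies (iii), which obviously implies (iv). Lemma~\ref{lem:ends}(a) shows that (iv) implies (v). Under (v), the noise is correct by Lemma~\ref{lem:ends}(b). Equation~\eqref{equ:law} with $k = K$ then forces $S = 0$, and $v = 0$ follows from Equation~\eqref{equ:sign}.

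For an elliptic system, we claim that $p_k(t, \theta)$ and $p_k(t)$ are real analytic in $t > 0$. The process $(\xi, X_1, \ldots, X_{K-1})$ is itself an elliptic diffusion. Let $T_t$ be its semigroup and $\mu$ its initial distribution. The histograms have the form $\int f \,\dd(\mu T_t)$, where $f$ is bounded, measurable and independent of $t$.

In the compact case, the generator is associated with a sectorial form, so $T_t$ is an analytic semigroup on $L^2$ \citep[Ch.~IX]{kato66}. Moreover $\mu T_s$ has a bounded density for each $s > 0$, and the claim follows on writing $\mu T_t = (\mu T_s) T_{t-s}$. In the Euclidean case, we use that a uniformly elliptic operator with bounded, uniformly continuous coefficients generates an analytic semigroup on the continuous functions vanishing at infinity \citep{stewart74}. By duality, $\mu T_t$ is analytic in the total variation norm, and the claim follows again.

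Suppose now that a sequence of distinct flat lead times converges in $(0, \infty)$. Outside a single null set of directions, all histograms are flat along this sequence. By analyticity they are flat for all $t$, which is (iii). The same argument, applied to the pooled histogram, leads to (v).
\end{proof}

It may be noted that the theorem also yields the Markov property of $Y$, which was not assumed in the reversible case. Criteria for a function of a reversible Markov chain to be Markov go back to \citet{burke58}. The present criterion involves nothing but rank histograms, and for $d = 1$ only those of the verification itself.

Histograms are never known to be exactly flat, so it matters that the implication from (v) to (ii) is robust. Let $\cW_1$ and $\cW_2$ denote the Wasserstein distances, and put
\[
\epsilon = \cW_1(\nu, \tilde\nu) + \sup_{0 < t \leq 1} \max_k |p_k(t) - 1/K| .
\]

\begin{theorem}\label{thm:stable}
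Let $M$ be compact, and fix the model, $K \geq 5$ and $\Lambda > 0$. There are constants $C$ and $C_t$ such that every closed system with $\|b\|_{C^2} + \sup\|\sigma\| \leq \Lambda$ satisfies
\[
\E\|a - \Pi(Y)\|^2 + \E|v|^2 \leq C\epsilon^{1/28}
\]
and, for every lead time $t$,
\[
\E\, \cW_2^2\bigl(\P(Y(t) \in \cdot \,|\, \cF_0),\, Q_t(Y(0), \cdot)\bigr) \leq C_t\, \epsilon^{1/28} .
\]
\end{theorem}

The proof is given in Appendix~\ref{apx:stability}. The exponent does not depend on the dimension, although the constants do; no attempt has been made to optimise it.

\section{A test and examples}
\label{sec:examples}

We begin by listing the steps of a test that uses only unstratified histograms and is nevertheless consistent. Suppose that $N$ forecasts are issued at intervals $\Delta$ and verified at lead time $t = L\Delta$, where $L$ divides $N$. The ensembles have $K_N - 1$ members, where $K_N$ increases to infinity and $\log K_N = o(N)$.
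\begin{enumerate}
\item Take the first $K_N$ terms of a sequence $\theta_1, \theta_2, \ldots$ of independent standard normal vectors.
\item For each of these directions and each $K = 2, \ldots, K_N$, compute the relative frequencies of the ranks among the first $K - 1$ members.
\item Reject if one of these frequencies differs from its nominal value $1/K$ by more than $\{L \log(2K_N^3/\alpha)/(2N)\}^{1/2}$.
\end{enumerate}
Under reliability, every $L$'th rank forms an independent uniform sequence, by the key identity of \citet{broecker18}. The inequality of \citet[Sec.~5]{hoeffding63} for averages of such sequences bounds the probability of a deviation $s$ by $2e^{-2Ns^2/L}$. There are at most $K_N^3$ frequencies, so the test has level $\alpha$ for every $N$.

Now let the system be elliptic, and closed or reversible, with an imperfect model. By Theorem~\ref{thm:main}, for every $t$ outside a discrete set there are $K$ and $k$ such that $p_k(t, \theta) \neq 1/K$ on a set of directions of positive measure. Almost surely, some $\theta_i$ lies in this set. The truth is mixing by Doob's theorem, so the corresponding frequency converges to $p_k(t, \theta_i)$. Hence the test almost surely rejects for all large $N$. If the climate is known to be correct, the same reasoning applies to a single histogram with four members, using a fresh random direction for each forecast.

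The first three of the following examples show the role of the assumptions. The last one concerns discrete time. All of them can be solved exactly.

\medskip
\paragraph{\bfseries Example~1: Isolated flat lead times}
Identify $M = \R^2$ with the complex plane and take the model $\dd X = -\frac12 X\,\dd t + \dd W$, whose climate is standard normal. Suppose that the truth is a rotation invariant Gaussian process with the same climate and with correlation $c(t) = \frac12\E[Y(t)\overline{Y(0)}]$. The error $Y(t) - e^{-t/2}Y(0)$ of the forecast mean is then isotropic and normal, with variance $1 + e^{-t} - 2e^{-t/2}\operatorname{Re} c(t)$ in each coordinate. The members deviate from the forecast mean independently, with variance $1 - e^{-t}$. Therefore
\begin{equation}\label{equ:gauss}
t \text{ is flat if and only if } \operatorname{Re} c(t) = e^{-t/2} .
\end{equation}
On the other hand, $\E[Y(t) | Y(0)] = c(t) Y(0)$. If $c(t)$ is not real, the forecasts are thus unreliable, even when we condition only on the forecast itself.

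For the closed system $\dd Y = (i\omega - \frac{g}{2})Y\,\dd t + \sqrt g\,\dd B$ with $0 < g < 1$ and $\omega \neq 0$, condition~\eqref{equ:gauss} reads $\cos\omega t = e^{-(1-g)t/2}$. This equation has infinitely many positive solutions, and $c(t)$ is not real at any of them. A single lead time can therefore be misleading, even with the correct climate.

\medskip
\paragraph{\bfseries Example~2: Unresolved variables without reversibility}
Keep the model of Example~1, and let the truth be
\[
\dd Y = \Bigl(-\frac12 Y + \frac{i - 1}{2}\,\eta\Bigr)\dd t + \dd B, \qquad \dd\eta = -\frac12\eta\,\dd t + \dd B,
\]
with the same planar Brownian motion in both equations and $\eta$ unresolved. The stationary covariances are $\frac12\E|\eta|^2 = \frac12\E|Y|^2 = 1$ and $\frac12\E[Y\bar\eta] = (1 + i)/2$, which gives $c(t) = e^{-t/2}(1 + it/2)$. By~\eqref{equ:gauss}, every lead time is flat, yet the forecasts are reliable at none. The two terms in $S$ equal $1$ and $-1$ here. Theorem~\ref{thm:main} thus fails for general systems that are neither closed nor reversible.

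\medskip
\paragraph{\bfseries Example~3: A model without a climate}
Let $\dd Y = b(Y)\,\dd t + \dd B$ be a stationary diffusion on the real line, with $b$ tame and globally Lipschitz. We claim that the model
\[
\dd X = -b(X)\,\dd t + \dd W ,
\]
in which the drift has the wrong sign everywhere, has flat histograms at all lead times. The argument uses the duality of \citet{siegmund76}.

For a given noise path, the solution map $\varphi_t$ of the true equation is increasing. Its inverse is the solution map of the model, driven by $s \mapsto B(t - s) - B(t)$. If $F_t(y, \cdot)$ is the true transition distribution function, then
\[
Q_t(x, (-\infty, y]) = \P(\varphi_t^{-1}(x) \leq y) = \P(\varphi_t(y) \geq x) = 1 - F_t(y, x) .
\]
The forecast distribution function, evaluated at the verification, is therefore equal to $1 - F_t(Y(t), Y(0))$. A stationary diffusion on the line is reversible, so this has the same law as $1 - F_t(Y(0), Y(t))$, which is uniform. This proves the claim. The only one of our standing assumptions which this model violates is the existence of an invariant probability distribution.

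\medskip
\paragraph{\bfseries Example~4: Autoregressive model}
Consider the autoregressive model of \citet{broecker18}, scaled to unit variance, with coefficient $0 < |\beta| < 1$. Let the truth be $Y(n) = \phi(\xi(n))$, where $\xi$ is any stationary reversible Markov chain, with transition operator $P$. Suppose that $Y(n)$ is standard normal and that the lead times $L = 1$ and $L = 2$ are flat. The latter means that $Y(L) - \beta^L Y(0)$ has the same distribution as in the model. We claim that the model is perfect.

Let $H_j$ be the normalised Hermite polynomials of $Y$, and assume that $PH_j = \beta^jH_j$ for $j < n$, which is true for $n = 1$. The moment of order $2n$ of $Y(L) - \beta^LY(0)$ is a linear combination of the numbers $\langle H_i, P^LH_j\rangle$ with $i + j \leq 2n$. The term $i = j = n$ has a nonzero coefficient. All other terms have $\min(i, j) < n$, and since $P$ is self-adjoint, they take the same values as in the model. Hence $\langle H_n, P^LH_n\rangle = \beta^{nL}$ for $L = 1, 2$, which gives $\|PH_n - \beta^nH_n\|^2 = 0$. The claim follows by induction and the completeness of the Hermite polynomials.

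\section{Conclusions and outlook}
\label{sec:conclusions}

A rank histogram averages over forecast situations, and at a given lead time this average can conceal serious errors. We have shown that the histograms of a diffusion model at different lead times constrain one another strongly enough to remove this defect. For closed and for reversible systems, flatness at all lead times is equivalent to reliability conditional on the entire past. Long lead times determine the climate, the limit of short lead times determines the noise, and the initial rate of change of the histogram measures the remaining error.

The result also affects how histograms are read. A U--shape is commonly taken as a sign of too little noise, and a dome as a sign of too much. By Theorem~\ref{thm:law}, both shapes occur with exactly the right noise and the right climate. They then indicate an error in the circulation or a lack of memory, which no adjustment of the noise amplitude would repair.

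\medskip
\paragraph{\bfseries Outlook and future work}
Several questions remain open. For state dependent noise, we have used observables adapted to the noise, and we do not know whether linear observables in arbitrary coordinates suffice. Nor do we know whether the assumption on the climate in Theorem~\ref{thm:main}(v) can be replaced by flatness at all lead times for one fixed ensemble size.

Since $Q_t(x, \cdot)$ is continuous in $x$ in total variation, a histogram that is not flat remains so if the members are started with sufficiently small errors. A theory for ensembles from a data assimilation scheme with errors of fixed size would need further ideas, as would nonlinear models in discrete time.

\appendix

\section{The expansion at short lead times}
\label{apx:expansion}

In this appendix, we prove Equation~\eqref{equ:law}. The noise is assumed correct, $0 < t \leq 1$, and $x = Y(0)$. For random quantities, $O(t^s)$ denotes a bound in $L^p$ for every finite $p$. The bounds of this kind used below follow from It\^o's formula and the Burkholder--Davis--Gundy inequality. These apply because the coefficients are tame, and because the truth and the model started from $\nu$ have bounded moments of all orders on $[0, 1]$.

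Let $P$ be the law of the path of $Y$ on $[0, t]$, and let $Q$ be the law of a model path with initial distribution $\nu$. Under either law, we attach to the path $K - 1$ independent members started at its initial point. Under $Q$, all histograms are flat.

\medskip
\paragraph{\bfseries Step~1: Comparing the two laws}
The relative entropy satisfies
\begin{equation}\label{equ:entropy}
\mathrm{KL}(P \,|\, Q) \leq \frac12\,\E\int_0^t |v|^2\,\dd s \leq Ct .
\end{equation}
To see this, let $\tau$ be the time at which $\int|v|^2\dd s$ reaches a level $r$, or $t$ if that is earlier. Let $Y^r$ follow $Y$ until $\tau$, and follow the model with independent noise afterwards. Since $v$ is tangent, $av = v$. By Girsanov's theorem, $Y^r$ has law $Q$ under the measure with density
\[
\exp\Bigl(-\int_0^\tau v \cdot \Sigma\,\dd B - \frac12\int_0^\tau|v|^2\,\dd s\Bigr) .
\]
The relative entropy of the original measure with respect to this one equals $\frac12\E\int_0^\tau|v|^2\dd s$, and passing to the laws of $Y^r$ cannot increase it. Letting $r \to \infty$ and using lower semicontinuity gives~\eqref{equ:entropy}.

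In particular, $P$ is absolutely continuous with respect to $Q$. If $p$ and $q$ are densities of $P$ and $Q$, then $\int(\sqrt p - \sqrt q)^2 \leq \mathrm{KL}(P | Q)$. For any functional $F$ of the path, the Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{equ:hellinger}
|\E_PF - \E_QF| \leq C\sqrt t\,\bigl(\|F\|_{L^2(P)} + \|F\|_{L^2(Q)}\bigr) .
\end{equation}

\medskip
\paragraph{\bfseries Step~2: Gaussian coordinates}
For $x, y \in M$, we choose measurably a matrix $J_x(y)$ with
\[
J_x(y) = J_x(y)\Pi(y), \quad J_x(y)J_x(y)^T = \Pi(x), \quad \|J_x(y) - \Pi(x)\Pi(y)\| \leq C|y - x|^2 .
\]
For $M = \R^D$, this is the identity. For compact $M$ and $y$ close to $x$, we take $(\Pi(x)\Pi(y)\Pi(x))^{-1/2}\Pi(x)\Pi(y)$, with the inverse taken on $T_xM$. The bound holds because
\[
\Pi(x)\Pi(y)\Pi(x) = \Pi(x) - \Pi(x)\bigl(\Pi(y) - \Pi(x)\bigr)^2\Pi(x) .
\]
For other $y$, any isometry of $T_yM$ onto $T_xM$ will do.

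For a path $y(\cdot)$ starting at $x$, define
\[
A(s) = y(s) - x - \int_0^s\tilde b(y(s'))\,\dd s', \qquad w = \frac1{\sqrt t}\int_0^t J_x(y(s))\,\dd A(s) .
\]
By absolute continuity, $w$ is the same functional of the path under $P$ as under $Q$. For a model path, L\'evy's characterisation shows that, given $x$, the vector $w$ is standard normal in $T_xM$. Under both laws $\Pi(y)\,\dd A = \dd A$, and hence
\begin{equation}\label{equ:tangent}
t^{-1/2}\,\Pi(x)\bigl(y(t) - x - t\tilde b(x)\bigr) = w + r, \qquad r = O(t) .
\end{equation}
We write $w_0, r_0$ for these quantities when the path is that of the verification, and $w_j, r_j$ for the members.

\medskip
\paragraph{\bfseries Step~3: Replacing the states by their Gaussian coordinates}
For a tuple $e = (e_1, \ldots, e_{K-1})$ of unit vectors, let $G(e)$ be the probability that exactly $k - 1$ of the numbers $\theta \cdot e_j$ are positive, where $\theta$ is standard normal. We need two bounds:
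\begin{align}
|G(e) - G(f)| &\leq C\sum_j|e_j - f_j| , \label{equ:G1}\\
|G(e) - G(f)| &\leq C\sum_{i<j}|\angle(e_i, e_j) - \angle(f_i, f_j)| . \label{equ:G2}
\end{align}
The first holds because $\theta \cdot e_j$ and $\theta \cdot f_j$ have different signs with probability $\angle(e_j, f_j)/\pi$. The second follows from the normal comparison inequality \citep[Thm.~2.1]{li02}. By that inequality, two centred normal vectors with unit variances and correlations $c_{ij}$ and $c'_{ij}$ give any orthant probabilities that differ by at most $\frac1{2\pi}\sum_{i<j}|\arcsin c_{ij} - \arcsin c'_{ij}|$.

Now let $e_j$ and $f_j$ be the unit vectors along $Y(t) - X_j(t)$ and $w_0 - w_j$, so that $p_k(t) = \E_PG(e)$. Decompose
\[
e_j = \cos\delta_j\, e_j' + \sin\delta_j\, n_j, \qquad 0 \leq \delta_j \leq \pi/2,
\]
with unit vectors $e_j'$ tangent and $n_j$ normal to $M$ at $x$, and put $g_j = \cos\delta_j\, f_j + \sin\delta_j\, n_j$. For $M = \R^D$, we simply have $\delta_j = 0$ and $g = f$. By Equation~\eqref{equ:tangent}, $|e_j' - f_j| \leq 2\min\{1, |r_0 - r_j|/|w_0 - w_j|\}$. Thus~\eqref{equ:G1} gives
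\begin{equation}\label{equ:first}
|G(e) - G(g)| \leq C\sum_j|r_0 - r_j|^{2/3}\,|w_0 - w_j|^{-2/3} .
\end{equation}

For compact $M$, we also have to compare $g$ with $f$. For $y, y' \in M$ we have $|(I - \Pi(y))(y - y')| \leq C|y - y'|^2$, and $\Pi$ is Lipschitz. Therefore
\[
|(I - \Pi(x))(y - y')| \leq C|y - y'|\,(|y - x| + |y' - x|) ,
\]
which shows that $\delta_j = O(\sqrt t)$. Since tangent and normal vectors are orthogonal, $|g_i \cdot g_j - f_i \cdot f_j| \leq C(\delta_i + \delta_j)^2$.

For angles $\alpha, \alpha' \in [0, \pi]$, the number $\sin\frac{\alpha + \alpha'}2$ is at least $\frac12\sin\alpha'$ and also at least $\sin\frac{|\alpha - \alpha'|}2$. The product formula for $\cos\alpha - \cos\alpha'$ then gives
\[
|\alpha - \alpha'| \leq C\,|\cos\alpha - \cos\alpha'|^{2/3}(\sin\alpha')^{-1/3} .
\]
Further, $\sin\angle(f_i, f_j) = \ell_{ij}/|w_0 - w_j|$, where $\ell_{ij}$ is the distance of $w_j$ from the line through $w_0$ and $w_i$. Hence~\eqref{equ:G2} gives
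\begin{equation}\label{equ:second}
|G(g) - G(f)| \leq C\sum_{i<j}(\delta_i + \delta_j)^{4/3}\,|w_0 - w_j|^{1/3}\,\ell_{ij}^{-1/3} .
\end{equation}

Let $F$ be the conditional expectation of $G(e) - G(f)$ given the path of the verification. Given that path, the $w_j$ with $j \geq 1$ are independent and standard normal in $T_xM$. The conditional expectation of $|w_0 - w_j|^{-8/9}$ is therefore bounded by a constant. So is that of $\ell_{ij}^{-4/9}$, because $d \geq 2$ in the compact case. The remaining factors in~\eqref{equ:first} and~\eqref{equ:second} are $O(t^{2/3})$. The conditional H\"older inequality with exponents $4$ and $4/3$ now shows that
\[
\|F\|_{L^2(P)} + \|F\|_{L^2(Q)} \leq Ct^{2/3} .
\]
Under $Q$, both $G(e)$ and $G(f)$ have mean $1/K$ by exchangeability, so $\E_QF = 0$. From~\eqref{equ:hellinger} we conclude that $|\E_PF| \leq Ct^{7/6}$. Integrating $G(f)$ over the members, we arrive at
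\begin{equation}\label{equ:reduced}
p_k(t) = \E_PH(w_0) + O(t^{7/6}) ,
\end{equation}
where $H(w)$ is the average of $h_k(u \cdot w)$ over the unit vectors $u \in T_xM$.

\medskip
\paragraph{\bfseries Step~4: Taylor expansion}
The function $H$ is even and has bounded derivatives of all orders. The $k$'th normal order statistic has density $Kh_k\Phi'$, so that
\[
c_k := \E h_k''(Z) = \E[(Z^2 - 1)h_k(Z)] = (m_k - 1)/K .
\]
For a standard normal vector $z$ in $T_xM$, it follows that
\begin{equation}\label{equ:moments}
\E H(z) = \frac1K, \qquad \E\nabla H(z) = 0, \qquad \E\nabla^2H(z) = \frac{c_k}d\,\Pi(x) .
\end{equation}
For the true process, $\dd A = v\,\dd s + \Sigma\,\dd B$. Thus $w_0 = z + \zeta$, where
\[
z = \frac1{\sqrt t}\int_0^tJ_x(Y)\,\Sigma\,\dd B, \qquad \zeta = \frac1{\sqrt t}\int_0^tJ_x(Y)\,v\,\dd s .
\]
Given $\xi(0)$, the vector $z$ is exactly standard normal in $T_xM$. Let $v_0$, $\Sigma_0$ and $V_0$ be the values of $v$, $\Sigma$ and $(Dv)\sigma$ at $\xi(0)$, and let $B(0) = 0$. It\^o's formula gives $J_x(Y(s))\,v(\xi(s)) = v_0 + \Pi(x)V_0B(s) + O(s)$, whence
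\[
z = \frac{\Sigma_0B(t)}{\sqrt t} + O(\sqrt t), \qquad
\zeta = \sqrt t\,v_0 + \frac{\Pi(x)V_0}{\sqrt t}\int_0^tB(s)\,\dd s + O(t^{3/2}) .
\]

We expand $H(z + \zeta)$ to second order in $\zeta$; the remainder is $O(t^{3/2})$. By~\eqref{equ:moments}, the quadratic term has mean $\frac{tc_k}{2d}\E|v|^2 + O(t^{3/2})$, and the part $\sqrt t\,v_0$ of $\zeta$ contributes nothing to the mean of the linear term. In the rest of the linear term, we may replace $z$ by $\Sigma_0U$, where $U = B(t)/\sqrt t$, at a cost of $O(t^{3/2})$. The conditional mean of $\int_0^tB(s)\,\dd s$ given $B(t)$ is $tB(t)/2$. Gaussian integration by parts and~\eqref{equ:moments} then give the contribution
\[
\frac t2\,\E\bigl[\nabla H(\Sigma_0U) \cdot \Pi(x)V_0U\bigr]
= \frac{tc_k}{2d}\,\E\tr(\Sigma_0V_0^T)
= \frac{tc_k}{2d}\sum_i\E\,\Gamma(\phi_i, v_i) .
\]
Altogether, $\E_PH(w_0) = \frac1K + \frac{tc_k}{2d}S + O(t^{3/2})$. Together with Equation~\eqref{equ:reduced}, this proves Equation~\eqref{equ:law}.

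Note that stationarity of the truth was used only to bound moments. For a closed system on a compact manifold, the expansion thus holds for any initial distribution, with $S$ evaluated at time zero. The constant in the remainder then depends only on the model, on $K$ and on the $C^2$ norm of $v$.

\section{Approximately flat histograms}
\label{apx:stability}

In this appendix, we prove Theorem~\ref{thm:stable}. We may assume $0 < \epsilon \leq 1$. The plan is to compare the truth with a process that has exactly the correct noise, and to apply Appendix~\ref{apx:expansion} to that process.

Since $a$ is bounded, $|\theta \cdot (a - \Pi(Y))\theta| \leq C\min\{1, |\lambda - 1|\}$ for unit vectors $\theta$. Squaring, averaging over directions and using~\eqref{equ:noise}, we find
\begin{equation}\label{equ:aclose}
\E\|a - \Pi(Y)\|^2 \leq C\epsilon, \qquad \E\|a^{1/2} - \Pi(Y)\|^2 \leq C\epsilon^{1/2} .
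\end{equation}
The second bound follows from the first, because $\|a^{1/2} - \Pi\|^2 \leq \|a - \Pi\|$ in the operator norm.

On an extended probability space, we can write $\dd Y = b(Y)\,\dd t + a^{1/2}(Y)\,\dd\hat B$ with a Brownian motion $\hat B$ in $\R^D$. Let $v' = \Pi v$, which is a tangent vector field with bounded $C^2$ norm, and let $Y'$ solve
\[
\dd Y' = (\tilde b + v')(Y')\,\dd t + \Pi(Y')\,\dd\hat B, \qquad Y'(0) = Y(0) .
\]
The coefficients of this equation are Lipschitz. By~\eqref{equ:normal}, \eqref{equ:aclose} and the stationarity of $Y$, Gronwall's lemma gives $\E|Y(t) - Y'(t)|^2 \leq Ct\epsilon^{1/2}$ for $t \leq 1$.

Let $p_k'(t)$ be the pooled histogram with $Y'$ as the verification. For $t \leq 1$, the transition density of the model is at most $Ct^{-d/2}$. As $d \geq 2$, this implies that $|y - X_j(t)|^{-1}$ has mean at most $Ct^{-1/2}$, uniformly in $y$ and in the starting point. From~\eqref{equ:G1} we obtain
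\[
|p_k(t) - p_k'(t)| \leq C\sum_j\E\,\frac{|Y(t) - Y'(t)|}{|Y(t) - X_j(t)|} \leq C\epsilon^{1/4} .
\]
Applying Equation~\eqref{equ:law} to $Y'$, with $k = K$ and $t = \epsilon^{3/14}$, now yields
\begin{equation}\label{equ:Sclose}
\Bigl|\int(|v'|^2 + \dv v')\,\dd\nu\Bigr| \leq C\Bigl(\frac{\epsilon^{1/4}}t + t^{1/6}\Bigr) \leq C\epsilon^{1/28} .
\end{equation}

It remains to bound the divergence term. Let $f$ be a smooth extension of $\log\rho$ to $\R^D$. The functions $\dv v' + v' \cdot \nabla f$ and $\tilde\cL f$ both have mean zero under $\tilde\nu$. They are Lipschitz, so their means under $\nu$ are $O(\epsilon)$. Moreover $\int\cL f\,\dd\nu = 0$ by stationarity, and~\eqref{equ:normal} shows that
\[
|\cL f - \tilde\cL f - v' \cdot \nabla f| \leq C\|a - \Pi\|
\]
holds $\nu$--almost everywhere. In view of~\eqref{equ:aclose}, these facts give $|\int\dv v'\,\dd\nu| \leq C\epsilon^{1/2}$. Hence $\E|v'|^2 \leq C\epsilon^{1/28}$ by~\eqref{equ:Sclose}. The first assertion of the theorem follows from~\eqref{equ:normal} and~\eqref{equ:aclose}.

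For the second assertion, let $X$ solve the model equation, started at $Y(0)$ and driven by $\hat B$. Gronwall's lemma gives $\E|Y(t) - X(t)|^2 \leq C_t\epsilon^{1/28}$. Conditionally on $\cF_0$, the pair $(Y(t), X(t))$ is a coupling of the true conditional distribution and the forecast distribution, which completes the proof.

\begin{thebibliography}{99}

\bibitem[Anderson(1996)]{anderson96}
J.~L. Anderson. A method for producing and evaluating probabilistic forecasts from ensemble model integrations. \emph{J. Climate}, 9:1518--1530, 1996.

\bibitem[Br\"ocker(2018)]{broecker18}
J.~Br\"ocker. Assessing the reliability of ensemble forecasting systems under serial dependence. arXiv:1804.05770, 2018.

\bibitem[Br\"ocker and Ben Bouall\`egue(2020)]{broecker20}
J.~Br\"ocker and Z.~Ben Bouall\`egue. Stratified rank histograms for ensemble forecast verification under serial dependence. \emph{Q. J. R. Meteorol. Soc.}, 146:1976--1990, 2020.

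\bibitem[Burke and Rosenblatt(1958)]{burke58}
C.~J. Burke and M.~Rosenblatt. A Markovian function of a Markov chain. \emph{Ann. Math. Statist.}, 29:1112--1122, 1958.

\bibitem[Diebold et~al.(1998)]{diebold98}
F.~X. Diebold, T.~A. Gunther, and A.~S. Tay. Evaluating density forecasts with applications to financial risk management. \emph{Int. Econ. Rev.}, 39:863--883, 1998.

\bibitem[Dirkson and Buehner(2025)]{dirkson25}
A.~Dirkson and M.~Buehner. Are we misdiagnosing ensemble forecast reliability? On the insufficiency of Spread-Error and rank-based reliability metrics. arXiv:2512.02160, 2025.

\bibitem[Gneiting et~al.(2007)]{gneiting07}
T.~Gneiting, F.~Balabdaoui, and A.~E. Raftery. Probabilistic forecasts, calibration and sharpness. \emph{J. R. Stat. Soc. B}, 69:243--268, 2007.

\bibitem[Gneiting and Resin(2023)]{gneiting23}
T.~Gneiting and J.~Resin. Regression diagnostics meets forecast evaluation: conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electron. J. Stat.}, 17:3226--3286, 2023.

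\bibitem[Hamill(2001)]{hamill01}
T.~M. Hamill. Interpretation of rank histograms for verifying ensemble forecasts. \emph{Mon. Weather Rev.}, 129:550--560, 2001.

\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Hong and Li(2005)]{hong05}
Y.~Hong and H.~Li. Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. \emph{Rev. Financ. Stud.}, 18:37--84, 2005.

\bibitem[Johnson and Bowler(2009)]{johnson09}
C.~Johnson and N.~Bowler. On the reliability and calibration of ensemble forecasts. \emph{Mon. Weather Rev.}, 137:1717--1720, 2009.

\bibitem[Kato(1966)]{kato66}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Kulik and Scheutzow(2015)]{kulik15}
A.~Kulik and M.~Scheutzow. A coupling approach to Doob's theorem. \emph{Rend. Lincei Mat. Appl.}, 26:83--92, 2015.

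\bibitem[Li and Shao(2002)]{li02}
W.~V. Li and Q.-M. Shao. A normal comparison inequality and its applications. \emph{Probab. Theory Related Fields}, 122:494--508, 2002.

\bibitem[Nash(1956)]{nash56}
J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.

\bibitem[Nicolis(2003)]{nicolis03}
C.~Nicolis. Dynamics of model error: some generic features. \emph{J. Atmos. Sci.}, 60:2208--2218, 2003.

\bibitem[Siegmund(1976)]{siegmund76}
D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.}, 4:914--924, 1976.

\bibitem[Stewart(1974)]{stewart74}
H.~B. Stewart. Generation of analytic semigroups by strongly elliptic operators. \emph{Trans. Amer. Math. Soc.}, 199:141--162, 1974.

\bibitem[Talagrand et~al.(1997)]{talagrand97}
O.~Talagrand, R.~Vautard, and B.~Strauss. Evaluation of probabilistic prediction systems. In \emph{Workshop on Predictability}, pages 1--25. ECMWF, 1997.

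\bibitem[Wilkinson and Ferro(2026)]{wilkinson26}
T.~S. Wilkinson and C.~A.~T. Ferro. Calibrated probability forecast sequences and measure-valued martingales. arXiv:2606.31621, 2026.

\end{thebibliography}

\end{document}
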